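# Which Signals Can Survive Sheaf Diffusion? An Exact Local–Global Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

At infinite depth, sheaf diffusion retains only harmonic sections. Dong, Peng, Li, Feng and Xia measure resistance to oversmoothing by the harmonic space modulo a baseline, and give a sufficient criterion for sheaves with a holonomy representation. A message-passing learner builds the same restriction maps on a graph and on all its finite covers. We determine exactly which signals are harmonic on some finite cover, for every real sheaf and without assuming invertibility. They are the signals lying in a compatible family of lattices that carries a positive definite (SPD) section. This gives a necessary and sufficient relative criterion, and a trichotomy: the harmonic capacity of a sheaf is zero, is that of a constant sheaf, or grows linearly with the graph. For rational restriction maps the criterion becomes one real condition and one condition at each prime, and it is decidable. For integral sheaves, every SPD section is exactly the second moment of vector-valued harmonic sections on a finite cover. The proof corrects a truncated lattice Gaussian so that its marginals agree exactly on every edge.

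## 1 Introduction

Repeated message passing tends to erase the differences between nodes [2, 3]. Sheaf neural networks [5, 6] respond by changing the diffusion operator, so that its infinite-depth limit is the projection onto the space $H^0(\mathcal F)$ of global sections of a sheaf. Dong et al. [1] pointed out that this space can be inflated by constant channels. They proposed studying the quotient $H^0(\mathcal F)/H^0(\xi)$ by a baseline $\xi$, and certified that it is nonzero using an index, a heat-trace correction and a holonomy representation.

Two issues remain. First, invertible restriction maps force $\dim H^0$ to be at most the stalk dimension on a connected graph. Capacity that grows with the graph therefore requires non-invertible maps, which have no holonomy representation. Second, restriction maps are local data. A learner without node identifiers or global positional encodings cannot distinguish a graph from a finite cover with lifted features [10]. It produces the same restriction maps on both, although their harmonic spaces may be very different. This leads to a question about the maps themselves:

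*Given the restriction maps, is there any finite cover on which a signal outside the baseline survives, and can the number of independent surviving signals grow with the graph?*

**Our approach.** The values of a harmonic section on a finite cover generate abelian groups that the restriction maps send onto one another. Their second moments form a section of the SPD sheaf used in [1, 7]. We show that these two necessary conditions are jointly sufficient. An SPD section defines Gaussian measures with matching marginals. The difficulty is to replace them by finitely supported positive measures whose marginals still match exactly.

**Contributions.** (1) **An exact criterion.** We characterise the local patterns that extend to harmonic sections on finite covers, for arbitrary real sheaves (Theorem 2). (2) **A classification of capacity.** There are exactly three regimes (Theorem 4), and for rational sheaves an algorithm decides between them (Theorem 5). (3) **An interpretation of SPD sections.** For integral sheaves they are precisely the nondegenerate second moments of vector-valued sections on covers (Theorem 6). As a consequence, isometries between primitive sublattices of a Euclidean lattice extend simultaneously to a finite group of isometries (Corollary 7).

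## 2 Related Work

**Oversmoothing and sheaves.** Sheaf diffusion was developed in [4] and applied to oversmoothing in [6], where holonomy controls the harmonic space of a discrete vector bundle. Recent work treats SPD-valued stalks [7], degeneracy of quiver representations [8], the empirical role of holonomy [9], and relative index criteria [1]. Friedman [11] studied Betti numbers of sheaves under covers through the maximum excess, an index-type invariant. For invertible restriction maps our question is elementary: a vector survives on a finite cover exactly when its holonomy orbit is finite.

**Equalities in distribution.** The closest earlier results come from number theory. Smyth [14] conjectured a local characterisation of the integer linear relations among Galois conjugates. In an equivalent form recorded by Hardt and Yin [15], who proved a function-field analogue, it asks when $\sum_i a_i\Pi_i$ is singular for some permutation matrices $\Pi_i$. Ellenberg and Hardt [16] proved Smyth's conjecture and interpreted it as a Hasse principle for equations in random variables. That viewpoint is theirs, as is the plan of correcting an approximate solution obtained over the reals.

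In our language their theorem concerns a family of sheaves with one-dimensional edge stalks (Section 6.1). In a general sheaf, different edges observe overlapping information, and the overlaps are transported around the graph. Handling all these overlaps at once is the main work here.

**Tools.** Assembling a finite cover from balanced integer weights is a standard device [12, 13, 14]. Our interpolation argument is in the spirit of Ehrenpreis's fundamental principle [17], but is proved directly.

## 3 A Framework for Sheaf Diffusion on Covers

**Preliminaries.** Throughout, $G=(V,E)$ is a finite connected graph. Loops and parallel edges are allowed, and every edge has two ends. A *cell* $c$ is a node or an edge.

### 3.1 Sheaves and Covers

A sheaf $\mathcal F$ consists of finite-dimensional real spaces $\mathcal F_c$ and a linear map $\mathcal F_{v\to e}$ for each end of each edge. For an oriented edge $e=(u,v)$, put
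$$(\delta s)_e=\mathcal F_{v\to e}s_v-\mathcal F_{u\to e}s_u .$$
The *sections*, or harmonic signals, form $H^0(G,\mathcal F)=\ker\delta$. The value of a section on an edge is the common restriction of its endpoint values. Once inner products are chosen, the diffusion $e^{-t\delta^*\delta}$ converges to the orthogonal projection onto $H^0$ [4]. The *index* is $\sum_v\dim\mathcal F_v-\sum_e\dim\mathcal F_e$.

A *cover* $\tilde G$ of degree $n$ has $n$ nodes over each node of $G$. Over each edge it has $n$ edges, forming a bijection between the nodes over the two ends. Copying the stalks and restriction maps gives a sheaf on $\tilde G$, again denoted $\mathcal F$. Covers are finite, except for the universal cover, and need not be connected unless we say so.

### 3.2 SPD Sections, Lattices, and the Core

**Definition 1 (SPD section).** Let the restriction maps have matrices $M_{ve}$. An *SPD section* is a family of symmetric positive definite matrices $P_c$ such that
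$$M_{ve}P_vM_{ve}^\top=P_e\quad\text{for every end }(v,e).$$

These are the sections of the SPD sheaf of [1, 7], with general congruences in place of orthogonal ones.

**Definition 2 (Lattices and the core).** A sheaf is *integral* if its stalks are $\mathbb R^{d_c}$ and $M_{ve}\mathbb Z^{d_v}=\mathbb Z^{d_e}$ for every end.

A *lattice* in a sheaf $\mathcal F$ is a family of finitely generated subgroups $\Lambda_c\subset\mathcal F_c$, not necessarily discrete, with $\mathcal F_{v\to e}\Lambda_v=\Lambda_e$. Choosing $\mathbb Z$-bases makes $\Lambda\otimes_{\mathbb Z}\mathbb R$ an integral sheaf. We call $\Lambda$ *Euclidean* if this sheaf has an SPD section.

The *core* $\mathcal F^\circ$ is the stalkwise union of all Euclidean lattices in $\mathcal F$.

**Proposition 1 (Necessity; proof in Appendix C.1).** *The core is a subsheaf with surjective restriction maps. Any finitely many of its vectors lie in one Euclidean lattice. Every section on every cover takes its values in the core.*

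## 4 A Local–Global Analysis of Oversmoothing

### 4.1 The Exact Criterion

**Theorem 2 (Surviving patterns; proof in Appendix C.2).** *Let $\mathcal F$ be any sheaf on $G$, and let $s$ be a section over a finite subtree $T$ of the universal cover. The following are equivalent.*

1. *The tree $T$ embeds, over $G$, in a connected cover on which $s$ extends to a global section.*
2. *All values of $s$ lie in $\mathcal F^\circ$.*

*In particular, for every subsheaf $\xi\subset\mathcal F$,*
$$H^0(\tilde G,\mathcal F)/H^0(\tilde G,\xi)\neq0\ \text{ for some connected cover }\tilde G
\quad\Longleftrightarrow\quad \mathcal F^\circ\not\subset\xi .$$

The substance of the proof is the next theorem. A family of measures $\lambda_v$ on the node stalks is *compatible* if, for each edge $e$, its two pushforwards to $\mathcal F_e$ agree. We denote their common value by $\lambda_e$.

**Theorem 3 (Finite Gaussian realisation; proof in Appendix B).** *Let $\mathcal F$ be integral with an SPD section $P$, and let $\lambda$ be a compatible family of compactly supported probability measures. For $R\ge1$ put*
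$$\gamma_c(x)=\frac{\exp(-\pi\, x^\top P_c^{-1}x/R)}{R^{d_c/2}\sqrt{\det P_c}},\qquad
w_c(x)=\int\gamma_c(x-\sqrt R\,s)\,d\lambda_c(s).$$
*There are compact convex neighbourhoods $K_v$ of $0$ and a constant $\varepsilon>0$ with the following property. For every sufficiently large $R$ there is a compatible family of positive measures $\mu_v$, supported exactly on $A_v=\mathbb Z^{d_v}\cap RK_v$, such that*
$$|\mu_v(x)/w_v(x)-1|\le e^{-\varepsilon R}\qquad(x\in A_v).$$

One may always take every $\lambda_v$ to be the point mass at $0$, in which case $w=\gamma$.

### 4.2 From the Core to Harmonic Capacity

Let $h(n)$ be the largest value of $\dim H^0(\tilde G,\mathcal F)$ over connected covers of degree at most $n$.

**Theorem 4 (Trichotomy; proof in Appendix C.3).** *Suppose $G$ has minimum degree at least two. Exactly one of the following holds.*

- ***Collapse.*** *The core is zero, and $h(n)=0$ for all $n$.*
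- ***Trivial inflation.*** *The core has invertible restriction maps and rank $r\ge1$. Then $h(n)=r$ for all large $n$, and on some connected cover the core is isomorphic to the constant sheaf $\mathbb R^r$.*
- ***Extensive capacity.*** *Some restriction map of the core is not injective. Then $h(n)=\Theta(n)$. More precisely, there is $n_0$ such that, for every $m$, some connected cover of degree $mn_0$ has $m$ nonzero sections with disjoint supports.*

The second case makes the "trivial inflation" of [1] independent of the choice of stalk bases. In the third case, no change of bases can make all sections constant.

Call a sheaf *rational* if its restriction matrices are rational, as floating-point matrices are. The two ingredients of the core then separate.

**Theorem 5 (Local–global principle; proof in Appendix C.4).** *For rational $\mathcal F$, the core is the largest rational subsheaf $\mathcal H$ satisfying both conditions below.*

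- ***Real condition.*** *$\mathcal H$ has an SPD section.*
- ***Prime conditions.*** *For every prime $p$, the stalks of $\mathcal H$ over $\mathbb Q_p$ contain full $\mathbb Z_p$-lattices such that each node lattice maps onto each incident edge lattice.*

*There is an algorithm that computes $\mathcal F^\circ$. Hence the trichotomy, and the relative criterion for rational $\xi$, are decidable.*

### 4.3 Case Study: the SPD Sheaf

In [1, 7], vector-valued sections are mapped to SPD sections through $x\mapsto xx^\top+\epsilon I$, and the remaining SPD sections are regarded as excess capacity. For integral sheaves, all SPD sections come from vector-valued sections on covers.

**Theorem 6 (Moments and distributions; proof in Appendix C.5).** *Let $\mathcal F$ be integral with an SPD section $P$.*

*(a) There are a connected cover, of some degree $n$, and sections $s^1,\dots,s^k$ on it such that*
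$$P_v=\frac1n\sum_{\tilde v\text{ over }v}\ \sum_{i=1}^k s^i_{\tilde v}(s^i_{\tilde v})^\top\qquad(v\in V).$$

*(b) Let $x^{(m)}$ be uniformly bounded signals on covers of degrees $n_m$, with $\|\delta x^{(m)}\|^2/n_m\to0$. Suppose their empirical distributions over each node $v$ converge weakly to $\lambda_v$. Then some sequence of exactly harmonic signals on covers has the same limiting distributions.*

Part (a) gives a Euclidean analogue of Hrushovski's extension theorem for partial isomorphisms of graphs [18]. A sublattice is *primitive* if it is a direct summand.

**Corollary 7 (Extension of partial isometries; proof in Appendix C.5).** *Let $L$ be a full discrete lattice in a Euclidean space $U$. Let $\phi_i:A_i\to B_i$, $1\le i\le m$, be isometric isomorphisms between primitive sublattices of $L$. Then there are a linear isometric embedding $u:U\to\mathbb R^N$ and permutation matrices $\Pi_i$ such that $\Pi_iu(a)=u(\phi_ia)$ for all $a\in A_i$.*

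**Remark 1.** The lattice hypotheses are needed. Consider a loop whose holonomy is the rotation through $\arccos(3/5)$. It has the SPD section $I$. The rotation has infinite order, so no cover has a nonzero vector-valued section.

## 5 Nonlinear Stalks: the GyroSheaf

The GyroSheaf of [1] has open unit balls of symmetric matrices as node stalks. Its restriction maps are $X\mapsto M_{ve}XM_{ve}^\top$, and it compares transported values $A,B$ by
$$(I-AB)^{-1/2}(A-B)(I-BA)^{-1/2}.$$
This also makes sense for rectangular $M_{ve}$ with $M_{ve}M_{ve}^\top=I$. Let $\mathcal F$ be the linear sheaf with these matrices, and let $\mathrm{Sym}^2\mathcal F$ be the linear sheaf of symmetric matrices under congruence.

The discrepancy vanishes exactly when $A=B$. On every cover, the nonlinear harmonic set is therefore an open neighbourhood of $0$ in $H^0(\tilde G,\mathrm{Sym}^2\mathcal F)$, and Theorem 4 governs its dimension.

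For the square orthogonal matrices used in [1], the result is always trivial inflation: the identity is a section and all maps are invertible. For rectangular matrices, extensive capacity of $\mathcal F$ passes to the GyroSheaf, because $s\mapsto ss^\top$ sends sections to sections and preserves supports.

## 6 Worked Examples

### 6.1 Equal Indices, Different Capacities

Take two nodes $u,v$ joined by three edges. For $a\in\mathbb Z_{>0}^3$, let $\mathcal F_v=\{x\in\mathbb R^3:a\cdot x=0\}$, and let all other stalks be $\mathbb R$. The maps from $v$ are the three coordinates, and those from $u$ are identities. Sections on a cover form the kernel of $\sum_i a_i\Pi_i$, so this is the setting of [14, 16]. All these sheaves have index zero and $H^0(G,\mathcal F)=0$.

- **Negative control, $a=(1,1,3)$.** The integer points form a lattice, but there is no SPD section. Every cover collapses, since $\|\Pi_1+\Pi_2\|<3$.
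- **Negative control, $a=(2,2,3)$.** A triangle with these side lengths gives an SPD section. Every cover still collapses, since $\det(2\Pi_1+2\Pi_2+3\Pi_3)$ is odd.
- **Positive case, $a=(3,4,5)$.** The integer points form a lattice. Uncorrelated unit-variance coordinates $x_1,x_2$ give an SPD section. The capacity is extensive.

### 6.2 Overlapping Edge Stalks

Take one node with stalk $\mathbb R^3$ and two loops. The maps of the first loop are the identity and the cyclic shift. Those of the second are
$$M=\begin{pmatrix}1&-1&0\\-1&0&4\end{pmatrix},\qquad
M'=\begin{pmatrix}1&-1&0\\2&3&-2\end{pmatrix}.$$
The vector $(1,1,1)$ generates a constant subsheaf $\xi$. On $G$ we have $H^0(\mathcal F)=H^0(\xi)$, and the index jump from $\xi$ to $\mathcal F$ is $-1$.

The $2\times2$ minors of each matrix have greatest common divisor one, so $\mathcal F$ is integral. Also
$$MM^\top=M'M'^\top=\begin{pmatrix}2&-1\\-1&17\end{pmatrix},$$
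so $P_v=I$ gives an SPD section. Thus $\mathcal F^\circ=\mathcal F$. Despite the negative index jump, the harmonic quotient has dimension proportional to the number of nodes on suitable connected covers.

## 7 Conclusion

A local pattern is harmonic on some finite cover exactly when it lies in a lattice carrying an SPD section. The resulting core decides the relative criterion over covers for arbitrary restriction maps, and separates collapse, trivial inflation and extensive capacity.

## Appendix A. Limitations

The results concern fixed restriction maps. The negative conclusions hold on every cover. The positive ones produce specially constructed covers and make no claim about a prescribed or random graph. The arithmetic conditions need not be stable under perturbation of the maps. We give no explicit bound on the degree of the cover or the running time of the algorithm, and report no experiments.

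## Appendix B. Proof of Theorem 3 (Finite Gaussian Realisation)

Give $E_c=\mathbb R^{d_c}$ the inner product $\langle x,x'\rangle=x^\top P_c^{-1}x'$, extended bilinearly over $\mathbb C$. Let $\Lambda_c=\mathbb Z^{d_c}$, and let $L_c\subset E_c$ be its dual lattice. Write $\mathrm{pr}_W$ for orthogonal projection onto $W$. Positive constants $C,\varepsilon$ may change from line to line and never depend on $R$.

For an end $(v,e)$, write $M=M_{ve}$ and let $j=P_vM^\top P_e^{-1}$ be its adjoint. Since $Mj=I$, the map $j:E_e\to E_v$ is an isometric embedding. Since $M\Lambda_v=\Lambda_e$,
$$jz\in L_v\iff z\in L_e. \tag{1}$$
Thus $j$ induces an injective homomorphism between the complex tori $\mathbb T_c=(E_c\otimes\mathbb C)/L_c$, and it preserves $|\operatorname{Im}z|$.

### B.1 Finiteness of Transports

A subspace $W\subset E_c$ is *rational* if it is spanned by vectors of $L_c$. A *flat* is a set
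$$Y=\tau+(W\otimes\mathbb C)/(W\cap L_c)\subset\mathbb T_c,$$
where $W$ is rational and $\tau$ is a torsion point. Its dimension is $\dim W$ and its *normal space* is $W^\perp\otimes\mathbb C$.

A *move* is a bijection $j:Y\to jY$, where $Y$ is a rational subspace or a flat over an edge, or the inverse of such a bijection. A *transport* is a composition of moves, regarded as a map with a specified target cell. A transport of a flat restricts to a transport of each subflat.

**Lemma 8.** *Each rational subspace, and each flat, is the domain of only finitely many transports.*

*Proof.* By (1), a transport of $W$ sends a basis of $W\cap L_c$ to lattice vectors of the same lengths. There are finitely many choices. A transport of a flat is determined by its linear part and the image of $\tau$. That image has the same order as $\tau$, so again there are finitely many choices. ∎

### B.2 Convex Bodies with Thick Fibres

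Truncating a Gaussian to a ball leaves very short fibres above the boundary. The following bodies avoid this.

**Lemma 9.** *There are $\rho>0$ and compact convex neighbourhoods $K_c$ of $0$, contained in the unit balls, such that for every end $(v,e)$ we have $MK_v\subset K_e$ and*
$$jy+n\in K_v\quad\text{whenever }y\in K_e,\ n\in\ker M,\ |n|\le\rho .$$

*Proof.* *Step 1: A finite arrangement.* We construct finite families $\mathcal W_c$ of rational subspaces that contain $E_c$ and are closed under transports and intersections. Start with the spaces $E_c$, and let $k$ decrease from $\max d_c$ to $0$. At stage $k$, first add all transports of the $k$-dimensional members. By Lemma 8 there are finitely many. Then add all intersections of two members of dimension at least $k$ over the same cell.

The second operation adds only spaces of dimension below $k$. Indeed, intersections of two members of dimension above $k$ were added earlier, and an intersection with a $k$-dimensional member is that member or is smaller. So the final families have the required closure properties.

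*Step 2: An angle bound.* There is $\theta\in(0,1)$ such that, for all $W,W_0\in\mathcal W_c$ and $x\in W_0$, with $U=W\cap W_0$,
$$|\mathrm{pr}_Wx|^2\le(1-\theta)|\mathrm{pr}_Ux|^2+\theta|x|^2. \tag{2}$$
To see this, write $x=\mathrm{pr}_Ux+x'$. Then $\mathrm{pr}_Wx'\perp U$, and $\mathrm{pr}_W$ is a strict contraction on $W_0\cap U^\perp$. There are only finitely many pairs $W,W_0$.

*Step 3: The bodies.* Fix $0<\eta<1-\theta$ and put
$$K_c=\{x:\ |\mathrm{pr}_Wx|^2\le1-\eta^{\dim W}\ \text{ for all }W\in\mathcal W_c\}.$$
This is a compact convex neighbourhood of $0$ in the unit ball. For an end $(v,e)$ put $W_0=jE_e$. The members of $\mathcal W_v$ inside $W_0$ are exactly the images of members of $\mathcal W_e$. Hence $MK_v\subset K_e$, and $jy+n$ satisfies every constraint with $W\subset W_0$.

Now let $W\not\subset W_0$ have dimension $k$. Then $\dim(W\cap W_0)\le k-1$, so for $y\in K_e$ inequality (2) gives
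$$|\mathrm{pr}_Wjy|^2\le1-(1-\theta)\eta^{k-1}<1-\eta^k.$$
The slack is uniform, so these constraints also hold for $jy+n$ when $\rho$ is small. ∎

### B.3 Solving the Marginal Equations with Controlled Growth

For a family $\nu=(\nu_v)$ of finitely supported functions on the lattices $\Lambda_v$, define
$$(b\nu)_e=(M_{ve})_*\nu_v-(M_{ue})_*\nu_u,\qquad e=(u,v).$$
Compatibility means $b\nu=0$.

Identify a finitely supported function $\nu$ on $\Lambda_c$ with the Laurent polynomial $\hat\nu(z)=\sum_x\nu(x)e^{2\pi i\langle x,z\rangle}$ on $\mathbb T_c$. Pushforward by $M$ becomes composition with $j$.

For a flat $Y$, let $\mathcal P(Y)$ be the ring of restrictions of Laurent polynomials to $Y$. After translation by $\tau$, it is the Laurent polynomial ring with exponent lattice $\mathrm{pr}_W\Lambda_c$. Put
$$\|\varphi\|_t=\sup\{|\varphi(z)|:\ z\in Y,\ |\operatorname{Im}z|\le t\},$$
taking the maximum over the components of a finite family. Shifting the torus of integration in the formula for a Fourier coefficient gives
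$$|\nu(x)|\le\|\hat\nu\|_t\,e^{-2\pi t|x|}. \tag{3}$$
The same bound holds on flats.

Call a linear map $S$ between subspaces of such spaces *tame* if, for some $C$,
$$\|S\varphi\|_t\le Ch^{-C}e^{Ct}\|\varphi\|_{t+h}\qquad(t\ge0,\ 0<h\le1).$$
Sums and compositions of tame maps are tame. So are restriction to a flat, pullback by a transport, and multiplication by a fixed Laurent polynomial. Differentiation in a fixed direction is tame by Cauchy's estimate.

A *binomial* is a nonzero constant multiple of $e^{2\pi i\langle a,z\rangle}-\zeta$, where $a\in\Lambda_c$ and $\zeta$ is a root of unity. We use two elementary facts.

- If $m_1,\dots,m_s$ is a basis of $\Lambda_c\cap W^\perp$, then $Y$ is the common zero set of the binomials $u_l(z)=e^{2\pi i\langle m_l,z-\tau\rangle}-1$.
- A binomial that is nonconstant on $Y$ is a constant multiple of $t_1^q-\zeta'$ in suitable coordinates $Y\cong(\mathbb C^*)^k$. It is therefore squarefree, and its zero set is a finite union of flats of dimension $k-1$.

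**Lemma 10 (Division and extension).** *(a) If a binomial $u$ does not vanish identically on $Y$, division by $u$ is tame on $u\mathcal P(Y)$. (b) Restriction $\mathcal P(\mathbb T_c)\to\mathcal P(Y)$ has a tame right inverse $\mathrm{Ext}$.*

*Proof.* (a) We may assume that $u$ is nonconstant on $Y$ and, by monotonicity of the norms, that $h$ is small. Choose a real unit vector $\omega\in W$ with $\langle a,\omega\rangle\ne0$.

For $z\in Y$, the zeros of $s\mapsto u(z+s\omega)$ are spaced $1/|\langle a,\omega\rangle|$ apart. So at most one lies in $|s|\le2h$, and one of the circles $|s|=h/2$, $|s|=h$ has distance at least $h/4$ from all of them. Since
$$|e^{2\pi i\sigma}-1|\ge\varepsilon\min(1,\operatorname{dist}(\sigma,\mathbb Z))\qquad(\sigma\in\mathbb C),$$
we have $|u|\ge\varepsilon h$ on that circle. The maximum principle gives $\|\varphi/u\|_t\le Ch^{-1}\|\varphi\|_{t+h}$.

(b) Translate so that $\tau=0$. The group $\Lambda_c\cap W^\perp$ is a full lattice in $W^\perp$. So each $y\in\mathrm{pr}_W\Lambda_c$ has a lift $\tilde y\in\Lambda_c$ with $|\tilde y-y|\le C$. Define $\mathrm{Ext}$ by replacing each exponent $y$ with $\tilde y$. By (3),
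$$\|\mathrm{Ext}\,\varphi\|_t\le e^{Ct}\|\varphi\|_{t+h}\sum_ye^{-2\pi h|y|}\le Ch^{-\dim W}e^{Ct}\|\varphi\|_{t+h}.\qquad∎$$

Fix $D\ge1$. A function *vanishes to order $D$* on a set if all its derivatives of order below $D$ vanish there. Let $\mathrm{Pol}(Y)$ be the ring of polynomials on the normal space of $Y$, modulo terms of degree at least $D$. The *normal jet*
$$J_Y\varphi\in\mathcal P(Y)\otimes\mathrm{Pol}(Y)$$
assigns to $z\in Y$ the truncated Taylor series of $n\mapsto\varphi(z+n)$. The map $J_Y$ is tame and multiplicative. Moreover, $J_Y\varphi=0$ exactly when $\varphi$ vanishes to order $D$ on $Y$.

**Lemma 11 (Interpolation).** *Let $g$ be a product of binomials that does not vanish identically on $Y\subset\mathbb T_c$. There is a tame map assigning to each jet $a$ with coefficients in $g^{2D}\mathcal P(Y)$ a polynomial $\varphi\in g^D\mathcal P(\mathbb T_c)$ with $J_Y\varphi=a$.*

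*Proof.* Use the normal coordinates $n_l=\langle m_l,n\rangle$. For $z\in Y$ we have $u_l(z+n)=e^{2\pi in_l}-1$. Hence, for a multi-index $\alpha$ and $p\in\mathcal P(Y)$, the jet of $u^\alpha\,\mathrm{Ext}(p)$ is $(2\pi i)^{|\alpha|}p\,n^\alpha$ plus terms of higher degree. Correcting successively in degrees $0,\dots,D-1$ gives a tame right inverse of $J_Y$.

Write $J_Yg=g|_Y+r$, so that $r^D=0$. The jet
$$a'=a\sum_{l<D}\binom{-D}{l}(g|_Y)^{-D-l}r^l$$
has coefficients in $\mathcal P(Y)$ and satisfies $(J_Yg)^Da'=a$. By Lemma 10(a) it depends tamely on $a$. Use the right inverse to obtain $\psi$ with $J_Y\psi=a'$, and put $\varphi=g^D\psi$. ∎

**Proposition 12.** *There is a tame map $S:\operatorname{im}b\to\bigoplus_v\mathcal P(\mathbb T_v)$ with $bS=\mathrm{id}$.*

*Proof.* We prove the following claim by induction on $k$.

> Let $\mathcal Y$ be a finite set of flats of dimension at most $k$, closed under transports, and let $D\ge1$. There is a tame $S$ such that, for all $f\in\operatorname{im}b$, the residual $f-bSf$ vanishes to order $D$ on every edge flat in $\mathcal Y$.

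The proposition is the case where $D=1$ and $\mathcal Y$ consists of all transports of the edge tori. For $k=-1$, take $S=0$. Now let $k\ge0$, and let $\mathcal Y_k$ be the set of $k$-dimensional members of $\mathcal Y$.

*Step 1: The jet equations have constant coefficients.* Write $J$ for the family of normal jets along $\mathcal Y_k$. Since $j$ is isometric, it maps the normal space of an edge flat $Y$ into that of $jY$. Thus
$$J_Y(\varphi\circ j)(z)=\big((J_{jY}\varphi)(jz)\big)\circ j.$$
Consequently $Jb=\beta J$, where $\beta$ takes the difference of these pullbacks over the two ends of each edge. We construct a linear map $\beta^\dagger$ with $\beta\beta^\dagger\beta=\beta$, treating each transport class separately.

Fix $Y_0$ in the class, and let $I$ be the finite set of transports with domain $Y_0$. Let $U^0$ and $U^1$ be the direct sums of the spaces $\mathrm{Pol}(\iota Y_0)$ over those $\iota\in I$ ending at nodes and at edges, respectively. Define $B:U^0\to U^1$ by
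$$(Bp)_\iota=p_{j\iota}\circ j-p_{j'\iota}\circ j',$$
where $j,j'$ belong to the two ends of the edge at which $\iota$ ends.

The transports from $Y_0$ to itself form a finite group $\Gamma$. It acts on $U^0$ and $U^1$ by $(\sigma p)_\iota=p_{\iota\sigma}$, and $B$ commutes with this action. Choose $B^\dagger$ with $BB^\dagger B=B$. After averaging its conjugates, we may assume that it also commutes with $\Gamma$.

A jet family $a$ on the class defines a function on $Y_0$ by $\mathbf a(z)_\iota=a_{\iota Y_0}(\iota z)$. This identifies jet families with the vector-valued Laurent polynomials satisfying $\mathbf a(\sigma z)=\sigma\mathbf a(z)$. Under this identification, $\beta$ is pointwise application of $B$. Define $\beta^\dagger$ as pointwise application of $B^\dagger$.

Each coefficient of $(\beta^\dagger a)_Y$ is then a fixed linear combination of coefficients of jets $a_{Y'}$, pulled back by transports $Y\to Y'$. In particular, $\beta^\dagger$ is tame.

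*Step 2: Clearing the smaller flats.* For each node flat $Y\in\mathcal Y_k$, choose a product of binomials $g_Y$ that vanishes on every other member of $\mathcal Y$ in the same torus, but not identically on $Y$. This is possible because no other member contains $Y$, and each is cut out by binomials. Let $q$ bound the number of factors in these products.

The zeros of $g_Y$ on $Y$ form finitely many flats of dimension $k-1$. Let $\mathcal Z$ consist of all transports of these flats, together with $\mathcal Y\setminus\mathcal Y_k$. It is finite by Lemma 8. Apply the induction hypothesis to $\mathcal Z$ with order $D'=D+2Dq$. We obtain a tame $S'$ such that
$$f'=f-bS'f\in\operatorname{im}b$$
vanishes to order $D'$ on every edge flat in $\mathcal Z$.

*Step 3: Interpolating the jets.* Put $a=\beta^\dagger Jf'$. Since $Jf'\in\operatorname{im}\beta$, we have $\beta a=Jf'$.

By the description of $\beta^\dagger$ in Step 1, every coefficient of $a_Y$ vanishes to order at least $D'-D=2Dq$ on the zero set of $g_Y|_Y$. Each irreducible factor of $g_Y|_Y$ has multiplicity at most $q$. Unique factorisation in $\mathcal P(Y)$ therefore shows that these coefficients are divisible by $g_Y^{2D}$.

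Lemma 11 supplies $\varphi_Y$, divisible by $g_Y^D$, with $J_Y\varphi_Y=a_Y$. It vanishes to order $D$ on every other member of $\mathcal Y$ in its torus. Sum the $\varphi_Y$ in each node torus to obtain a family $\varphi$. Then $J\varphi=a$, and $\varphi$ vanishes to order $D$ on the smaller node flats of $\mathcal Y$.

Hence $J(f'-b\varphi)=0$, and both $f'$ and $b\varphi$ vanish to order $D$ on the smaller edge flats. The tame map $Sf=S'f+\varphi$ proves the claim. ∎

The map $S$ does not depend on $R$, and we do not control the support of $Sf$. Lemma 9 makes such control unnecessary.

### B.4 Correcting the Truncated Gaussian

Put $A_c=\Lambda_c\cap RK_c$, so that $MA_v\subset A_e$ and $|x|\le R$ on $A_c$. Let $\mathcal E$ be the finite-dimensional space of real $f\in\operatorname{im}b$ with each $f_e$ supported in $A_e$. Give it the norm
$$\|f\|=\max_e\max_{y\in A_e}|f_e(y)|/\gamma_e(y).$$

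*Step 1: A weighted bound for $S$.* Completing the square gives $\|\hat f\|_t\le C\|f\|e^{\pi Rt^2}$ for $f\in\mathcal E$. Apply tameness and (3) with $t=|x|/R$ and $h=1/R$. Since
$$\pi R(t+h)^2-2\pi t|x|=\frac{-\pi|x|^2+2\pi|x|+\pi}{R},$$
we obtain
$$|(Sf)_v(x)|\le CR^Ce^{C|x|/R}\,\gamma_v(x)\,\|f\|\qquad(x\in\Lambda_v). \tag{4}$$
As $b$ is real, we may replace the coefficients of $Sf$ by their real parts. Both (4) and $bSf=f$ are preserved.

*Step 2: Estimates on a fibre.* Fix an end $(v,e)$ and $y\in\Lambda_e$. The lattice points above $y$ are $x=jy+n$, where $n$ runs over a coset of $\Lambda_v\cap\ker M$ in $\ker M$. Let $\kappa$ be the covolume of this lattice and $m$ its rank. Since $M\Lambda_v=\Lambda_e$, covolumes multiply, and
$$\gamma_v(jy+n)=\gamma_e(y)\cdot\kappa R^{-m/2}e^{-\pi|n|^2/R}.$$
This identity also holds for real $y$. By Poisson summation, the second factor sums to $1+O(e^{-\varepsilon R})$ over any coset, uniformly in the coset. Apply this to each translate of $\gamma_v$ and integrate against $\lambda_v$. This gives
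$$(M_*w_v)(y)=w_e(y)\big(1+O(e^{-\varepsilon R})\big). \tag{5}$$

If $y\in A_e$ and $x\notin A_v$, Lemma 9 gives $|n|>\rho R$. Then $e^{-\pi|n|^2/R}\le e^{-\pi\rho|n|}$, while $|x|\le R+|n|$. So for each fixed $C$ and all large $R$,
$$\sum_{x\in\Lambda_v\setminus A_v,\ Mx=y}e^{C|x|/\sqrt R}\,\gamma_v(x)\le e^{-\varepsilon R}\gamma_e(y)\qquad(y\in A_e). \tag{6}$$

Finally, compactness of the support of $\lambda$ gives
$$e^{-C-C|x|/\sqrt R}\le w_c(x)/\gamma_c(x)\le e^{C|x|/\sqrt R}. \tag{7}$$

*Step 3: Exact correction.* Define $Qf=b(\mathbf 1_ASf)$. Since $MA_v\subset A_e$, the map $Q$ sends $\mathcal E$ to itself. Moreover,
$$f-Qf=b(\mathbf 1_{A^c}Sf).$$
The left side is supported in the sets $A_e$, and there (4) and (6) bound the right side. Thus $\|I-Q\|\le CR^Ce^{-\varepsilon R}$. For large $R$, the map $Q$ is invertible and $\|Q^{-1}\|\le2$.

Let $f_0=b(\mathbf 1_Aw)\in\mathcal E$. The main terms in (5) cancel between the two ends of each edge. So (5)–(7) give $\|f_0\|\le e^{-\varepsilon R}$. Put
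$$\mu=\mathbf 1_A\big(w-SQ^{-1}f_0\big).$$
Then $b\mu=f_0-QQ^{-1}f_0=0$. On $A_v$, estimates (4) and (7) give
$$|\mu_v/w_v-1|\le CR^Ce^{C\sqrt R-\varepsilon R}.$$
After decreasing $\varepsilon$, this is the asserted bound for large $R$. In particular, $\mu_v>0$ on $A_v$. This proves Theorem 3. ∎

## Appendix C. Proofs of the Remaining Statements

### C.1 Proof of Proposition 1 (Necessity)

A real multiple of a Euclidean lattice is Euclidean. Let $\Lambda,\Lambda'$ be Euclidean, with SPD sections $P,P'$. The addition maps $\Lambda_c\oplus\Lambda'_c\to\Lambda_c+\Lambda'_c$ are surjective and commute with restriction. If $N_c$ are their matrices, then $N_c(P_c\oplus P'_c)N_c^\top$ is an SPD section for $\Lambda+\Lambda'$. This proves the first two assertions.

Let $s$ be a section on a cover, and let $\Lambda_c$ be generated by its values over $c$. For each end $(v,e)$, the nodes over $v$ correspond bijectively to the edges over $e$. Hence $\Lambda$ is a lattice.

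Write the values in $\mathbb Z$-bases of these groups, as integer vectors $k_{\tilde c}$, and put $P_c=\sum_{\tilde c}k_{\tilde c}k_{\tilde c}^\top$. These matrices are positive definite because the vectors generate. The same bijections show that they form an SPD section. ∎

### C.2 Proof of Theorem 2 (Surviving Patterns)

Proposition 1 gives (1) ⇒ (2). For the converse, choose a Euclidean lattice $\Lambda$ containing all values of $s$.

*Step 1: Integer weights.* Apply Theorem 3 to $\Lambda\otimes\mathbb R$, with each $\lambda_v$ the point mass at $0$. Take $R$ large enough that the sets $A_v\subset\Lambda_v$ contain the node values of $s$.

Compatibility of measures on these finite sets is a homogeneous linear system with integer coefficients. Its rational solutions are dense among its real solutions. We may therefore approximate $\mu$ by a positive rational solution and clear denominators. This gives compatible integer weights $m_v(x)$, which we may take larger than the number of nodes of $T$.

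*Step 2: The cover.* Over $v$, place $m_v(x)$ nodes labelled $x$, for each $x\in A_v$. For each edge $e$ and each $y\in\Lambda_e$, equally many nodes at the two ends of $e$ have labels restricting to $y$. Any choice of bijections between these sets defines a cover on which the labels form a section.

*Step 3: The pattern.* Assign the nodes of $T$ to distinct nodes with the correct labels. Since $T$ lies in the universal cover and $s$ is a section, its edges prescribe partial bijections between the sets of Step 2. Complete these bijections, and keep the component containing $T$.

For the last assertion, a section of $\mathcal F$ belongs to $H^0(\tilde G,\xi)$ exactly when its node values lie in $\xi$. Also, $\mathcal F^\circ\subset\xi$ can be checked at nodes, because the core has surjective restriction maps. Now apply the equivalence to one-node trees. ∎

### C.3 Proof of Theorem 4 (Trichotomy)

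By Proposition 1, $H^0(\tilde G,\mathcal F)=H^0(\tilde G,\mathcal F^\circ)$ on every cover, and the three cases are exhaustive. The first case is immediate.

In the second case, a section on a connected cover is determined by one node value, so $h(n)\le r$. By Theorem 2, each vector of a basis of $\mathcal F_v^\circ$ is the value of a section at a marked node of some cover. Pull these sections back to the component of the fibre product containing the tuple of marked nodes. They form a basis at that node, and hence at every cell. They therefore trivialise the core.

In the third case, choose $x\ne0$ in $\mathcal F^\circ_v$ with $\mathcal F_{v\to e}x=0$. Theorem 2 gives a nonzero section $s$ on a connected cover $G_1$ whose value on some edge $\tilde e$ is zero.

We may assume that $\tilde e$ is not a bridge. If it is, both sides contain a cycle, because the minimum degree is at least two. Take a connected double cover of each side, join them by two lifts of $\tilde e$, and pull back $s$.

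Let $n_0$ be the degree of $G_1$. Take $m$ copies of the connected graph $G_1-\tilde e$ and join them cyclically by copies of $\tilde e$. This is a connected cover of degree $mn_0$. On each copy, $s$ extends by zero to a global section. Thus $h(n)\ge\lfloor n/n_0\rfloor$. The bound $h(n)\le n\sum_v\dim\mathcal F_v$ is trivial. ∎

### C.4 Proof of Theorem 5 (Local–Global Principle)

*Step 1: The characterisation.* On every cover, $\ker\delta$ has a rational basis. By Theorem 2, the core is spanned by the values of finitely many rational sections. Combine them into one section on a disjoint union of covers. Its values generate a full discrete Euclidean lattice in $\mathcal F^\circ$. So the core is rational and satisfies both conditions.

Conversely, let $\mathcal H$ satisfy the conditions. Its restriction maps are surjective. After rational bases are fixed, the standard $\mathbb Z_p$-lattices therefore satisfy the prime condition for all but finitely many $p$. Use the given lattices at the remaining primes.

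There are full $\mathbb Z$-lattices $\Lambda_c$ with these completions. The lattices $M_{ve}\Lambda_v$ and $\Lambda_e$ have equal completions at every prime, so they are equal. The real condition makes $\Lambda$ Euclidean. Thus $\mathcal H\subset\mathcal F^\circ$.

*Step 2: Definable obstructions.* We use two classical facts [19, 20]. The first-order theories of $\mathbb R$ and of the valued fields $\mathbb Q_p$ are decidable, uniformly in $p$. In each of these fields, the elements algebraic over $\mathbb Q$ form an elementary substructure.

Let $\mathcal F_c^{(\infty)}$ be the union of the images of $P_c$ over all positive semidefinite solutions of $M_{ve}P_vM_{ve}^\top=P_e$. Let $\mathcal F^{(p)}$ be the stalkwise union of all families of finitely generated $\mathbb Z_p$-submodules of the $\mathbb Q_p$-stalks on which restriction is surjective.

These unions are linear subspaces, since solutions can be added and scaled. They are definable without parameters, since each submodule needs at most $\dim\mathcal F_c$ generators. By Step 1, they contain all rational vectors of the core. If all of them are the whole stalks, summing finitely many solutions verifies the conditions of the theorem, and $\mathcal F^\circ=\mathcal F$.

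Suppose $\mathcal F^\circ\ne\mathcal F$. Then some $\mathcal F_c^{(\ell)}$ is a proper subspace, where $\ell$ is a prime or $\infty$. By the elementary substructure property, a nonzero linear form with algebraic coefficients annihilates it. Write this form as $\sum_{i<\deg q}\alpha^i\psi_i$, where $\alpha$ is a root of an irreducible $q\in\mathbb Q[t]$ and the $\psi_i$ are rational forms, not all zero.

For given $(\ell,c,q,(\psi_i))$, the existence of such a root $\alpha$ in the relevant field is a decidable first-order sentence. If it holds, every $\psi_i$ vanishes on the rational vectors of $\mathcal F^\circ_c$, because the powers $\alpha^i$ are independent over $\mathbb Q$. Hence every $\psi_i$ vanishes on $\mathcal F^\circ_c$.

*Step 3: The algorithm.* Run two searches in parallel. The first looks for covers whose section values span all stalks. The second looks for a true sentence as in Step 2. One of them terminates.

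If the first terminates, output the current sheaf. If the second terminates, replace $\mathcal F_c$ by $\bigcap_i\ker\psi_i$. When $c$ is an edge, also intersect its endpoint stalks with the preimages of this subspace. The result is a strictly smaller rational subsheaf with the same core, so repeating the procedure terminates. ∎

### C.5 Proofs of Theorem 6 and Corollary 7

Rescale the measures of Theorem 3 by $x\mapsto x/\sqrt R$. Riemann sums with Gaussian tails show that they converge weakly, together with their second moments, to
$$\lambda_v*\mathcal N(0,P_v/2\pi).$$
By Steps 1 and 2 of Appendix C.2, the same limits are attained by the empirical distributions of sections on covers.

*Theorem 6(a).* Let $\mathcal C$ be the set of families of second moments of the form displayed in (a). It is a convex cone: sections can be scaled, pulled back to a common connected cover, and listed together. It lies in the vector space $H^0(G,\mathrm{Sym}^2\mathcal F)$. It also contains the second moments of sections on disconnected covers, since these are convex combinations of those of the components.

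Taking $\lambda$ concentrated at $0$ shows that the closure of $\mathcal C$ contains every SPD section. The SPD sections form an open subset of $H^0(G,\mathrm{Sym}^2\mathcal F)$. In finite dimensions, a convex set contains the interior of its closure. Hence $P\in\mathcal C$.

*Theorem 6(b).* The lifts of an edge couple its two empirical pushforwards, with mean squared distance tending to zero. So $\lambda$ is compatible, and it is compactly supported by uniform boundedness. Apply the convergence above with the SPD section $\epsilon P$, let $\epsilon\to0$, and choose a diagonal sequence. ∎

*Corollary 7.* Take one node with lattice $\operatorname{Hom}(L,\mathbb Z)$ and, for each $i$, a loop with lattice $\operatorname{Hom}(A_i,\mathbb Z)$. The two restriction maps of that loop are $x\mapsto x|_{A_i}$ and $x\mapsto x\circ\phi_i$. Primitivity makes both surjective. Since the $\phi_i$ are isometries, the Gram matrices of $L$ and of the $A_i$ form an SPD section.

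Apply Theorem 6(a), and index the nodes of the cover by $\omega$. Then
$$u(a)=n^{-1/2}\big(s^l_\omega(a)\big)_{\omega,l}$$
is a linear isometric embedding of $U$. The lifts of the $i$-th loop define a permutation $\sigma_i$ with $s^l_\omega(a)=s^l_{\sigma_i\omega}(\phi_ia)$ for all $a\in A_i$. Let $\Pi_i$ send coordinate $(\omega,l)$ to coordinate $(\sigma_i\omega,l)$. Then $\Pi_iu(a)=u(\phi_ia)$. ∎
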